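# The Price of a Wrong Prior: Sharp Misspecification Bounds for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of running Thompson sampling with a prior $Q$ when the environment is drawn from a different prior $P$. We first show that the usual information-theoretic regret bound controls the second moment of the regret under the prior, and not only its mean. For contextual bandits with $K$ actions, $N$ models and adaptively chosen contexts, the regret after $T$ rounds is therefore $O\big(\sqrt{(1+\chi^2(P\|Q))KT\log N}\big)$. We also obtain the optimal rate for the Rényi divergence of every order $\alpha>1$, and this rate grows as $\sqrt T$ exactly when $\alpha\ge2$. We then study the loss relative to Thompson sampling with the correct prior, for which the best general bound was $O(\varepsilon T^2)$ at total variation distance $\varepsilon$. With $3\le K\le T$ arms, the worst case is $\Theta\big(\sqrt{KT}\min\{1,\varepsilon T\}+\varepsilon T\big)$. With two arms, it is $\Theta(\varepsilon T)$. None of these bounds requires conjugate priors or independent arms.

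## 1 Introduction

Thompson sampling (Thompson, 1933) owes much of its appeal to the prior it takes as input, which lets a practitioner supply whatever is known about a bandit problem before the first round. When the environment really is drawn from that prior, the algorithm is well understood. Its Bayesian regret over $T$ rounds of a $K$-armed bandit is $O(\sqrt{KT})$ for every prior (Bubeck and Liu, 2013), and the analyses of Russo and Van Roy (2014, 2016) give similar guarantees for many structured problems. For contextual bandits with $N$ candidate models, binary losses and adversarial contexts, Neu et al. (2022) prove a bound of order $\sqrt{KT\log N}$. In applications, however, the prior is chosen by hand or fitted to earlier tasks (Kveton et al., 2021). The algorithm then runs with a prior $Q$ while the environment comes from another distribution $P$.

The cost of this mismatch is less well understood. Russo and Van Roy (2014) observe that any Bayesian regret bound survives after multiplication by $\|dP/dQ\|_\infty$, a factor that is infinite already for two translates of a Gaussian. Cai et al. (2024) instead pay an additive term proportional to $T$ times the square root of a relative entropy. Sharper results are available in special cases. Bastani et al. (2022) and Peleg et al. (2022) use the closed form of Gaussian posteriors. Liu and Li (2016) treat two actions and two models with bounded likelihood ratios, and find a regret of order $\sqrt{T/p}$ when the true model has small prior mass $p$.

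Simchowitz et al. (2021) study the finer question of how much reward is lost relative to Thompson sampling with the correct prior. They bound the loss by $O(\varepsilon T^2)$ when the priors are at total variation distance $\varepsilon$, and they give a matching example in which the number of arms grows with the horizon. This leaves open the usual regime, in which there are far fewer arms than rounds.

We give matching upper and lower bounds for both questions. For contextual bandits with $N$ models, suppose that the Rényi divergence of order $\alpha>1$ between the priors is at most $\log M$, where $M\ge2$. The worst-case regret is then of order

$$T\cdot\min\left\{1,\ \left(\frac{MK\log N}{T}\right)^{\min\{1/2,\;1-1/\alpha\}}\right\}.$$

In particular, the factor $\|dP/dQ\|_\infty$ can be replaced by $\sqrt{1+\chi^2(P\|Q)}$, which is at most its square root and can be finite when the density ratio is unbounded. For the finer question, we show that the worst-case Lipschitz constant with respect to total variation is of order $\sqrt K\,T^{3/2}$ for $3\le K\le T$, and of order $T$ for $K=2$. With respect to the Hellinger distance, it is of order $\sqrt K\,T$ for $3\le K\le T$.

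The first group of results follows from a bound on the second moment of the regret. Takeno and Iwazaki (2026) prove a second-moment bound for Gaussian process priors, but we know of none for general contextual bandits. Our proof uses the decoupling arguments of Russo and Van Roy (2016) and Zhang (2022). To handle adaptive contexts, it measures information about the parameter, as in Neu et al. (2022). The new step is to give each parameter its own information budget, whose size does not depend on its prior mass.

Section 2 fixes the setting, and Section 3 explains the ideas behind the results, which are stated in Section 4. Section 5 proves the upper bounds and Section 6 lists some open questions. The lower bounds are proved in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle\pi,f\rangle=\sum_a\pi(a)f(a)$. The total variation distance is $\mathrm{TV}$, and the Hellinger distance is defined by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le\mathrm{TV}\le\sqrt2H$. For $P\ll Q$ with density $w=dP/dQ$, we set $\chi^2(P\|Q)=\int(w-1)^2dQ$ and $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int w^\alpha dQ$, with $D_\infty=\log\|w\|_\infty$. The divergence $D_\alpha$ is nondecreasing in $\alpha$, and $e^{D_2}=1+\chi^2$.

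## 2 Preliminaries

A problem consists of a parameter space $\Theta$, a context space $\mathcal X$, a set of $K$ actions, and a known loss distribution on $[0,1]$ for each triple $(\theta,x,a)$. These distributions have jointly measurable densities with respect to a common $\sigma$-finite measure. We denote their means by $\ell(\theta,x,a)$, and fix a measurable choice $a_\theta(x)$ of an action minimizing $\ell(\theta,x,\cdot)$. A *multi-armed bandit* is a problem with a single context.

The environment holds a hidden parameter $\theta^\star$. In round $t$, an adversary draws a context $X_t$ from a distribution that may depend on all past contexts, actions and losses, but not otherwise on $\theta^\star$. The agent then chooses an action $A_t$ and observes a loss $L_t$ drawn from the distribution indexed by $(\theta^\star,X_t,A_t)$. We write $\mathcal F_t$ for the history at the end of round $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},X_t]$.

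**Algorithm 1: Thompson sampling with prior $Q$, denoted $\mathrm{TS}(Q)$.** Start from $Q_1=Q$. In each round $t\in[T]$:

1. Draw $\theta_t\sim Q_t$ and observe $X_t$.
2. Play $A_t=a_{\theta_t}(X_t)$ and observe $L_t$.
3. Obtain $Q_{t+1}$ from $Q_t$ by Bayes' rule.

On histories that have zero likelihood under $Q$, the algorithm may follow any fixed rule. The Bayes update does not depend on how the contexts and actions were selected, a fact we use repeatedly. The regret of $\mathrm{TS}(Q)$ at a parameter $\theta$, and its average under a true prior $P$, are

$$R(\theta;Q)=\mathbb E\Big[\sum_{t=1}^T\big(\ell(\theta,X_t,A_t)-\min_a\ell(\theta,X_t,a)\big)\,\Big|\,\theta^\star=\theta\Big],\qquad R(P;Q)=\int R(\theta;Q)\,dP(\theta).$$

Both lie in $[0,T]$, and $R(Q;Q)$ is the usual Bayesian regret.

We measure the size of a problem in two ways. First, $d\ge1$ denotes an upper bound, valid for every context $x$, on the dimension of the span of the vectors $\ell(\theta,x,\cdot)\in\mathbb R^K$. One can always take $d=K$, and for linear losses one can take the number of features. Second, following Dong and Van Roy (2018), we call a finite measurable partition of $\Theta$ an *$\eta$-partition* if

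$$\ell(\theta,x,a_{\theta'}(x))\le\min_a\ell(\theta,x,a)+\eta$$

for all $x$ and all $\theta,\theta'$ in a common cell. We write $N_\eta$ for the smallest number of cells in an $\eta$-partition.

## 3 Robustness, sensitivity, and the moments of the regret

We use the word *robustness* for bounds on $R(P;Q)$, and *sensitivity* for bounds on $|R(P;Q)-R(P;P)|$. The first notion is relevant when the prior may be far from the truth. The second is relevant when the prior is nearly right and we wish to keep its full benefit, since $R(P;P)$ can be far below any worst-case bound.

Robustness is a question about the moments of $R(\cdot\,;Q)$ under $Q$. By the Cauchy–Schwarz inequality and its equality case,

$$\sup_{P\ll Q}\ \frac{R(P;Q)}{\sqrt{1+\chi^2(P\|Q)}}=\Big(\int R(\theta;Q)^2\,dQ(\theta)\Big)^{1/2}.$$

A Bayesian regret bound of order $\sqrt T$, combined with $R\le T$, bounds the right-hand side only by $O(T^{3/4})$. Bounds for individual parameters do not suffice either. An inequality of the form $R(\theta;Q)^2\le T/Q(\theta)$ gives a second moment of $NT$ on a class of size $N$, and gives nothing for a diffuse prior. What we need to show is that many unlikely parameters cannot all have large regret against the same adversary.

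Sensitivity has a different source. A change of $\varepsilon$ in the prior changes the distribution of each action by $O(\varepsilon)$ on average. The loss is therefore of order $\varepsilon T$ times the largest effect that one action can have on the future regret. Bounding this effect by $T$ gives $\varepsilon T^2$. After any history, however, $\mathrm{TS}(P)$ is again a correctly specified algorithm, so the effect is at most of the order of its worst-case regret. That order is attained when a rarely played action reveals which of the other actions is best. Such an example needs at least three actions, and we will see that with two actions the effect is at most one.

## 4 Main results

We begin with the second-moment bound for finite classes.

**Theorem 1.** *Suppose that $|\Theta|\le N$, where $N\ge8$. For every prior $Q$ and every adversary,*

$$\sum_{\theta}Q(\theta)R(\theta;Q)^2\le6\,dT\log N.$$

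For general parameter spaces, we pay an additional iterated logarithm.

**Theorem 2.** *Let $\eta\ge0$ be such that $N_\eta$ is finite. For every prior $Q$ and every adversary,*

$$\Big(\int R(\theta;Q)^2\,dQ(\theta)\Big)^{1/2}\le6\sqrt{dT\log\big(8N_\eta\log_2(2T)\big)}+4\eta T.$$

Both theorems are proved in Section 5.1.

### 4.1 Robustness to a distant prior

For $\alpha\in(1,\infty]$, define $\gamma=\min\{1/2,\,1-1/\alpha\}$.

**Corollary 1.** *Suppose that $\int R(\theta;Q)^2dQ(\theta)\le V$. For every $P\ll Q$ and $\alpha\in(1,\infty]$,*

$$R(P;Q)\le R(Q;Q)+\sqrt{V\chi^2(P\|Q)}\qquad\text{and}\qquad R(P;Q)\le T\left(\frac{e^{D_\alpha(P\|Q)}\,V}{T^2}\right)^{\gamma}.$$

*Proof.* Let $w=dP/dQ$. The first bound is the Cauchy–Schwarz inequality applied to $\int(w-1)R\,dQ$. For $\alpha\le2$, the exponent conjugate to $\alpha$ is $1/\gamma\ge2$. We have $\|w\|_{L^\alpha(Q)}=e^{\gamma D_\alpha}$ and $\int R^{1/\gamma}dQ\le T^{1/\gamma-2}V$, so Hölder's inequality gives the second bound. The case $\alpha>2$ follows from $D_2\le D_\alpha$. ∎

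For a finite class, we can take $V=6KT\log N$, which gives the upper bound announced in the introduction. For a multi-armed bandit, grouping the parameters by their optimal action shows that $N_0\le K$. Thus, for arbitrary priors and arbitrary bounded loss distributions,

$$R(P;Q)\le6\sqrt{\big(1+\chi^2(P\|Q)\big)\,KT\log\big(8K\log_2(2T)\big)}.$$

This covers, for example, Bernoulli arms with a correlated Gaussian prior on their logits whose covariance is too small by a factor of less than two.

Next, let $\Theta$ be a subset of a ball of radius $S$ in $\mathbb R^m$, and let $\ell$ be $C$-Lipschitz in $\theta$. Cells of diameter $\eta/(2C)$ form an $\eta$-partition, so $N_\eta\le(1+8SC/\eta)^m$. Taking $\eta=1/T$ gives $R(P;Q)=\widetilde O\big(\sqrt{(1+\chi^2)\,dmT}\big)$. This applies to linear contextual bandits with $d=\min\{m,K\}$ and to logistic contextual bandits with $d=K$.

### 4.2 Sensitivity to a small error

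The next theorem turns any worst-case Bayesian regret bound into a sensitivity bound.

**Theorem 3.** *Let $B\ge1$ satisfy $R(\mu;\mu)\le B$ for every prior $\mu$ on $\Theta$ and every adversary. If $\mathrm{TV}(P,Q)\le\varepsilon$ and $H(P,Q)\le h$, then*

$$|R(P;Q)-R(P;P)|\le B\min\big\{2,\ 4\varepsilon T,\ 32h\sqrt T\big\}+4h^2T.$$

One may always take $h=\sqrt\varepsilon$, or $\varepsilon=1$, to obtain a bound in a single distance. For finite classes, Theorem 1 allows $B=\sqrt{6dT\log N}$. For multi-armed bandits with losses in $[0,1]$, Bubeck and Liu (2013) prove that the Bayesian regret is at most $B=14\sqrt{KT}$ for every prior. In that setting, the sensitivity is therefore both

$$O\big(\sqrt{KT}\min\{1,\varepsilon T\}+\varepsilon T\big)\qquad\text{and}\qquad O\big(h\sqrt K\,T\big).$$

For instance, suppose that a prior is estimated from $m$ earlier tasks with Hellinger error $O(m^{-1/2})$. Its excess regret is $O(1)$ once $m$ is of order $KT^2$, whereas the bound $O(\varepsilon T^2)$ asks for order $T^4$ tasks.

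With two arms, the factor $B$ disappears.

**Theorem 4.** *In a multi-armed bandit with $K=2$, all priors satisfy*

$$|R(P;Q)-R(P;P)|\le2T\cdot\mathrm{TV}(P,Q).$$

### 4.3 Matching lower bounds

For finite classes with $N\ge(32K)^2$, the second bound of Corollary 1 has the right dependence on $K$, $N$, $T$ and the divergence.

**Theorem 5.** *Let $K\ge3$, $N\ge(32K)^2$, $\alpha\in(1,\infty]$ and $M\ge2$. For every $T$, there is a problem with $K$ actions, $N$ parameters, Bernoulli losses and i.i.d. contexts, and there are priors with $D_\alpha(P\|Q)\le\log M$, such that*

$$R(P;Q)\ge\frac{1-2^{-\gamma}}{240}\;T\min\left\{1,\ \Big(\frac{MK\log N}{T}\Big)^{\gamma}\right\}.$$

Theorems 3 and 4 are tight up to universal constants.

**Theorem 6.** *There is a universal constant $c>0$ with the following property. Let $0<h^2\le\varepsilon\le1$. In each of the cases below, there are a problem and priors with $\mathrm{TV}(P,Q)\le\varepsilon$ and $H(P,Q)\le h$ such that*

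$$R(P;Q)-R(P;P)\ge c\big(B\min\{1,\varepsilon T,h\sqrt T\}+h^2T\big).$$

*(a) Multi-armed bandits with $3\le K\le T$, where $B=\sqrt{KT}$.*

*(b) Contextual bandits with $K\ge4$ actions and at most $N$ parameters, for $N\ge(64K)^2$ and $T\ge K\log N$, where $B=\sqrt{KT\log N}$.*

*(c) Multi-armed bandits with $K=2$, where $B=0$.*

Taking $h=\sqrt\varepsilon$ gives the total variation rates stated in the abstract. At $K=T$, part (a) recovers the Lipschitz constant $T^2$ of Simchowitz et al. (2021).

## 5 Analysis

### 5.1 The proofs of Theorems 1 and 2

Both theorems follow from a bound on the average regret over the cells of a partition.

**Lemma 1.** *Consider an $\eta$-partition with at most $n$ cells, where $n\ge8$. For each cell $z$ with $Q(z)>0$, let $r_z$ be the average of $R(\cdot\,;Q)$ under $Q(\cdot\mid z)$. Then*

$$\Big(\sum_zQ(z)\,r_z^2\Big)^{1/2}\le\sqrt{6dT\log n}+2\eta T.$$

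*Proof.* Let $\theta^\star\sim Q$, let $Z$ be its cell, and discard the cells of prior mass zero. We write $\mathbb E^z$ for expectation given $Z=z$, and $q_t(z)$ for the posterior mass of $z$ at the start of round $t$. When $q_t(z)>0$, we condition on $\mathcal F_{t-1}$, $X_t$ and $Z=z$ to define the following objects:

- $\pi_t^z$ is the law of $a_{\theta^\star}(X_t)$.
- $\ell_t^z$ is the mean of the vector $\ell(\theta^\star,X_t,\cdot)$.
- $p^z_{t,a}$ is the predictive density of the loss of action $a$.

Their averages under $q_t$ are denoted by $\pi_t$, $\bar\ell_t$ and $\bar p_{t,a}$. Given $\mathcal F_{t-1}$ and $X_t$, the action $A_t$ has law $\pi_t$ and is independent of $\theta^\star$. Finally, set

$$e_t(z)=\langle\pi_t-\pi_t^z,\ \ell_t^z-\bar\ell_t\rangle,\qquad\bar e_t=\sum_zq_t(z)e_t(z),\qquad v_t(z)=\sum_a\pi_t(a)\big(\ell_t^z(a)-\bar\ell_t(a)\big)^2.$$

*Step 1: the regret of one cell.* Let $m_t(z)$ be the mean of $\min_a\ell(\theta^\star,X_t,a)$ under the same conditioning. Applying the definition of an $\eta$-partition to two independent posterior draws from $z$ gives $\langle\pi_t^z,\ell_t^z\rangle\le m_t(z)+\eta$. Expanding the definition of $\bar e_t$ gives

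$$\bar e_t=\langle\pi_t,\bar\ell_t\rangle-\sum_yq_t(y)\langle\pi_t^y,\ell_t^y\rangle.$$

Every coordinate of $\bar\ell_t$ is at least $\sum_yq_t(y)m_t(y)$, and hence at least $\langle\pi_t,\bar\ell_t\rangle-\bar e_t-\eta$. It follows that $\langle\pi_t-\pi_t^z,\bar\ell_t\rangle\le\bar e_t+\eta$. The conditional regret in round $t$ given $Z=z$ therefore satisfies

$$\langle\pi_t,\ell_t^z\rangle-m_t(z)\le\langle\pi_t-\pi_t^z,\ell_t^z\rangle+\eta\le e_t(z)+\bar e_t+2\eta.$$

Summing over the rounds, we obtain

$$0\le r_z\le\mathbb E^z\sum_te_t(z)+\mathbb E^z\sum_t\bar e_t+2\eta T.\tag{1}$$

*Step 2: decoupling.* Restrict the span of the loss vectors at $X_t$ to the support of $\pi_t$. Let $f_1,f_2,\dots$ be an orthonormal basis of the resulting subspace of $L^2(\pi_t)$. This basis has at most $d$ elements. Define $\kappa_t(z)=\sum_i\langle\pi_t-\pi_t^z,f_i\rangle^2$.

Since $\pi_t^z\ll\pi_t$, we may expand $\ell_t^z-\bar\ell_t$ in this basis inside the definition of $e_t(z)$ and apply Cauchy–Schwarz. Moreover, the variance of $\langle\pi_t^z,f_i\rangle$ under $z\sim q_t$ is at most $\langle\pi_t,f_i^2\rangle=1$. These two observations give

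$$e_t(z)^2\le\kappa_t(z)\,v_t(z),\qquad\sum_zq_t(z)\kappa_t(z)\le d.\tag{2}$$

*Step 3: the shared term.* Let $\lambda_t(z)=q_t(z)/Q(z)$. By Bayes' rule,

$$\lambda_{t+1}(z)=\lambda_t(z)\,\frac{p^z_{t,A_t}(L_t)}{\bar p_{t,A_t}(L_t)},\qquad\lambda_1(z)=1,\qquad\mathbb E\lambda_t(z)=1.$$

As the losses lie in $[0,1]$, we have $|\ell_t^z(a)-\bar\ell_t(a)|\le\mathrm{TV}(p^z_{t,a},\bar p_{t,a})$. Equation (2), Cauchy–Schwarz and Pinsker's inequality now yield

$$\bar e_t^{\,2}\le d\sum_zq_t(z)v_t(z)\le\frac d2\,\mathbb E_t\log\frac{\lambda_{t+1}(Z)}{\lambda_t(Z)}.$$

This is a bound on the lifted information ratio of Neu et al. (2022), and their telescoping argument applies: the expected logarithms sum to $\mathbb E\log\lambda_{T+1}(Z)\le\mathbb E\log(1/Q(Z))\le\log n$. By Jensen's inequality and Cauchy–Schwarz,

$$\sum_zQ(z)\Big(\mathbb E^z\sum_t\bar e_t\Big)^2\le T\,\mathbb E\sum_t\bar e_t^{\,2}\le\frac{dT\log n}2.\tag{3}$$

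*Step 4: a budget for each cell.* Telescoping the logarithm under $\mathbb E^z$ would cost $\log(1/Q(z))$, which can be arbitrarily large. We use a negative power of $\lambda_t(z)$ instead. The power $-1$ appears in Liu and Li (2016), and fractional powers are standard in the study of posterior concentration (Zhang, 2006).

Let $\beta=1/\log n\le1/2$. Concavity gives $u^\beta\le1+2\beta(\sqrt u-1)$ for $u\ge0$, and so

$$\int p^z_{t,a}\Big(\frac{\bar p_{t,a}}{p^z_{t,a}}\Big)^\beta\le1-2\beta H^2(p^z_{t,a},\bar p_{t,a})\le1-\beta\big(\ell_t^z(a)-\bar\ell_t(a)\big)^2.$$

Given $Z=z$, the ratio $\lambda_t(z)$ is almost surely positive. Averaging the last display over $a\sim\pi_t$ shows that

$$\mathbb E^z\big[\lambda_{t+1}(z)^{-\beta}\,\big|\,\mathcal F_{t-1},X_t\big]\le\lambda_t(z)^{-\beta}\big(1-\beta v_t(z)\big).$$

This telescopes to $\mathbb E^z\sum_t\lambda_t(z)^{-\beta}v_t(z)\le1/\beta$. Combining it with (2) and Cauchy–Schwarz, we get

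$$\Big(\mathbb E^z\sum_te_t(z)\Big)^2\le\frac1\beta\,\mathbb E^z\sum_t\kappa_t(z)\lambda_t(z)^\beta.$$

We now average over the prior:

$$\begin{aligned}
\sum_zQ(z)\Big(\mathbb E^z\sum_te_t(z)\Big)^2
&\le\frac1\beta\sum_t\mathbb E\sum_zq_t(z)\kappa_t(z)\lambda_t(z)^\beta&&\text{(tower rule)}\\
&\le\frac d\beta\sum_t\mathbb E\Big[\Big(\sum_z\lambda_t(z)\Big)^\beta\Big]&&\text{(Equation 2)}\\
&\le\frac{dTn^\beta}\beta=e\,dT\log n&&\text{(Jensen's inequality).}
\end{aligned}$$

The lemma follows from this bound, (1), (3) and Minkowski's inequality, since $(\sqrt e+\sqrt{1/2})^2<6$. ∎

Theorem 1 is the case of singleton cells and $\eta=0$.

For Theorem 2, take an $\eta$-partition with $N_\eta$ cells. Refine it by the set $\{R(\cdot\,;Q)\le1\}$ and the sets $\{2^{j-1}<R(\cdot\,;Q)\le2^j\}$ for $1\le j\le\lceil\log_2T\rceil$. The result is an $\eta$-partition with at most $n=8N_\eta\log_2(2T)$ cells, and $R(\theta;Q)\le2r_z+1$ on each cell $z$ of positive mass. By Lemma 1, the left-hand side of Theorem 2 is at most

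$$2\sqrt{6dT\log n}+4\eta T+1\le6\sqrt{dT\log n}+4\eta T.\qquad∎$$

### 5.2 The proof of Theorem 3

In this section, $\theta^\star\sim P$ and the actions are chosen by $\mathrm{TS}(Q)$. Let $\pi_t^P$ and $\pi_t^Q$ be the action distributions that $\mathrm{TS}(P)$ and $\mathrm{TS}(Q)$ prescribe after the history $(\mathcal F_{t-1},X_t)$. We first show that they are close on average. The total variation statement is also used by Simchowitz et al. (2021).

**Lemma 2.** *For every $t$, we have $\mathbb E\,\mathrm{TV}(\pi_t^P,\pi_t^Q)\le2\varepsilon$ and $\mathbb E\,H^2(\pi_t^P,\pi_t^Q)\le4h^2$.*

*Proof.* Let $\rho$ be either metric. Let $\nu$ and $\nu'$ be the laws of the history generated by $\mathrm{TS}(Q)$ when $\theta^\star\sim P$ and $\theta^\star\sim Q$, respectively. The corresponding joint laws of the history and $a_{\theta^\star}(X_t)$ are $\nu\otimes\pi_t^P$ and $\nu'\otimes\pi_t^Q$. They arise from $P$ and $Q$ through the same Markov kernel. The triangle and data processing inequalities give

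$$\rho(\nu\otimes\pi_t^P,\nu\otimes\pi_t^Q)\le\rho(\nu\otimes\pi_t^P,\nu'\otimes\pi_t^Q)+\rho(\nu',\nu)\le2\rho(P,Q).$$

The left-hand side equals $\mathbb E\,\mathrm{TV}(\pi_t^P,\pi_t^Q)$ for one metric, and $(\mathbb E\,H^2(\pi_t^P,\pi_t^Q))^{1/2}$ for the other. ∎

Let $W_t$ be the conditional expected regret in rounds $t,\dots,T$ if the agent switches to $\mathrm{TS}(P)$ after seeing $X_t$, and set $W_{T+1}=0$. This continuation is Thompson sampling started from the true posterior, so $0\le W_t\le B$. Let $G_t(a)\in[0,2B]$ be the same quantity when the agent plays $a$ in round $t$ and switches afterwards. Writing $r_t\in[0,1]$ for the regret in round $t$, we have

$$W_t=\langle\pi_t^P,G_t\rangle,\qquad G_t(A_t)=\mathbb E_t[r_t+W_{t+1}\mid A_t].$$

Define $\Gamma_t=\langle\pi_t^Q-\pi_t^P,G_t\rangle$, so that $\mathbb E_t[r_t+W_{t+1}]=W_t+\Gamma_t$. Since $\mathbb EW_1=R(P;P)$, summing over $t$ gives the performance difference identity (Kakade and Langford, 2002)

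$$R(P;Q)-R(P;P)=\mathbb E\sum_t\Gamma_t.\tag{4}$$

Put $S=\mathbb E\sum_t|\Gamma_t|$. We prove one bound for each term of the minimum in the theorem.

*The total variation bound.* We have $|\Gamma_t|\le2B\cdot\mathrm{TV}(\pi_t^P,\pi_t^Q)$, so Lemma 2 gives $S\le4\varepsilon TB$.

*The Hellinger bound.* We use a total variance argument of the kind found in Azar et al. (2013) and Foster et al. (2024). Let $h_t=H(\pi_t^P,\pi_t^Q)$ and $\sigma_t^2=\langle\pi_t^Q,(G_t-W_t)^2\rangle$. Set $u(a)=\sqrt{\pi_t^Q(a)}-\sqrt{\pi_t^P(a)}$, so that $\sum_au(a)^2=2h_t^2$. Then

$$|\Gamma_t|=\Big|\sum_a\Big(2u(a)\sqrt{\pi_t^Q(a)}-u(a)^2\Big)\big(G_t(a)-W_t\big)\Big|\le2\sqrt2\,h_t\sigma_t+4Bh_t^2.\tag{5}$$

By Jensen's inequality and $(r_t+W_{t+1})^2\le W_{t+1}^2+3Br_t$,

$$\sigma_t^2=\langle\pi_t^Q,G_t^2\rangle-W_t^2-2W_t\Gamma_t\le\mathbb E_t[W_{t+1}^2]-W_t^2+3B\,\mathbb E_t[r_t]+2B|\Gamma_t|.$$

Equation (4) implies $R(P;Q)\le B+S$, so summing over $t$ yields $\mathbb E\sum_t\sigma_t^2\le3B^2+5BS$. Write $y=h\sqrt T$ and $s=S/B$. Equation (5), Cauchy–Schwarz and Lemma 2 give

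$$s\le4\sqrt2\,y\sqrt{3+5s}+16y^2\le10y+4\sqrt{10}\,y\sqrt s+16y^2\le10y+\frac s2+96y^2.$$

Hence $S\le32yB$ whenever $y\le1/16$. For larger $y$, the Hellinger term does not attain the minimum.

*The uniform bound.* Integrate $R(\cdot\,;Q)\in[0,T]$ against the inequality $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$. This gives $R(P;Q)\le2B+4h^2T$. Since $0\le R(P;P)\le B$, the same quantity bounds $|R(P;Q)-R(P;P)|$. ∎

### 5.3 The proof of Theorem 4

By (4) and Lemma 2, it suffices to show that $|G_t(2)-G_t(1)|\le1$ after every history.

Fix a history with true posterior $P_t$. Draw $\theta\sim P_t$ and, given $\theta$, an i.i.d. sequence of losses for each action. Also draw independent uniform variables $U_{t+1},\dots,U_T$ on $[0,1]$. We run two continuations on this probability space. Continuation $j\in\{1,2\}$ plays action $j$ in round $t$ and then follows $\mathrm{TS}(P)$. In both, the $i$th new play of an action returns the $i$th loss in its sequence. In round $s>t$, a continuation plays action 2 exactly when $U_s$ is below its posterior probability that $a_\theta=2$.

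Let $n_s^j$ count the plays of action 2 by continuation $j$ in rounds $t,\dots,s$. The difference $n_s^2-n_s^1$ starts at one and changes by at most one per round. If it reaches zero, the two continuations have observed the same losses from each action. They then have the same posterior and agree in all later rounds. Consequently, $n_T^2-n_T^1\ge0$ almost surely.

By the tower rule, each continuation plays action 2 in any round $s>t$ with probability $P_t(a_\theta=2)$. Thus $\mathbb E[n_T^2-n_T^1]=1$, and

$$|G_t(2)-G_t(1)|=\Big|\mathbb E\big[(\ell(\theta,2)-\ell(\theta,1))(n_T^2-n_T^1)\big]\Big|\le\mathbb E[n_T^2-n_T^1]=1.\qquad∎$$

## 6 Conclusion

We have given sharp worst-case bounds for Thompson sampling under a misspecified prior. Among the Rényi divergences, order two is exactly what is needed to retain $\sqrt T$ regret. For small errors in the prior, the sensitivity is governed by the worst-case regret of the algorithm, except in the two-armed case, where it is smaller.

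Several questions remain. We do not know whether the logarithmic factors in Theorem 2 can be removed for multi-armed bandits, which would give a second moment of order $KT$. The examples behind parts (a) and (b) of Theorem 6 rely on one action revealing the losses of the others, so priors with independent arms may be less sensitive. The coupling of Section 5.3 does not settle this, because it uses an ordering that is specific to two arms. Finally, our proofs assume bounded losses and a correct likelihood, and it would be useful to relax both assumptions.

## A Omitted proofs

### A.1 The proof of Theorem 5

As in the two-model example of Liu and Li (2016), we put most of the prior mass on a parameter whose optimal action is uninformative. To obtain the factor $K\log N$, we spread the remaining mass over many alternatives with uncorrelated likelihood ratios.

Let $k=K-1$, $n=N-1$ and $q\in(0,1/2]$, and set

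$$\Delta=\min\Big\{1,\ \sqrt{\tfrac{K\log N}{54\,qT}}\Big\}.$$

The actions are $0,\dots,k$ and the parameters are $0,\dots,n$. A context is a list $x=(u_i,v_i)_{i\in[n]}$ of ordered pairs of distinct elements of $[k]$. All pairs are drawn uniformly and independently in every round. Define $f_0=0$ and

$$f_i(x,a)=\mathbb I\{a=u_i\}-\mathbb I\{a=v_i\}\qquad\text{for }i\in[n].$$

The losses are Bernoulli. Action 0 has mean $1/2-\Delta/4$ under every parameter, and action $a\ge1$ has mean $(1-\Delta f_i(x,a))/2$ under parameter $i$. The unique optimal action is thus 0 for parameter 0, and $u_i$ for parameter $i\ge1$. Let $U$ be uniform on $[n]$, and let $Q$ be the mixture that gives weight $1-q$ to parameter 0 and weight $q$ to $U$.

**Lemma 3.** *Let $K\ge3$ and $N\ge(32K)^2$. If $\theta^\star\sim U$, the expected regret of $\mathrm{TS}(Q)$ is at least $\Delta/32$ in every round $t\le T$. Consequently,*

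$$R(U;Q)\ge\frac1{240}\min\Big\{T,\ \sqrt{\frac{KT\log N}q}\Big\}.$$

*Proof.* We work under the law $\mathbb P_0$ of the interaction with parameter 0. The likelihood ratio of parameter $i$ at the start of round $t$ is the martingale

$$\Lambda_t(i)=\prod_{s<t}\big(1+\Delta(1-2L_s)f_i(X_s,A_s)\big).$$

Let $\bar\Lambda_t$ be its average over $i\in[n]$. Bayes' rule and $q\le1/2$ give

$$Q_t(0)\ge\frac1{1+\bar\Lambda_t},\qquad Q_t(i)\le\frac{2q\Lambda_t(i)}n.\tag{6}$$

Let $\tau$ be the first $t$ with $\bar\Lambda_t>4$, and let $\tau_i$ be the first $t$ with $\Lambda_t(i)>n/k$. Define $Y_t(i)=\Lambda_{t\wedge\tau\wedge\tau_i}(i)$, which has mean one. For $t<\tau\wedge\tau_i$, Equation (6) yields

$$\mathbb E_0\big[f_i(X_t,A_t)^2\mid\mathcal F_{t-1}\big]=Q_t(i)+\frac2k\sum_{j\ne0,i}Q_t(j)\le\frac{18q}k.$$

Since $K/k\le3/2$, it follows that

$$\mathbb E_0Y_t(i)^2\le\exp(18q\Delta^2T/k)\le\sqrt N\qquad\text{for }t\le T.\tag{7}$$

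Next, take distinct $i,j\in[n]$ and condition on $\mathcal F_{t-1}$ and the sample $\theta_t$. One of the two indices, say $j$, differs from $\theta_t$. Its pair in $X_t$ is independent of $A_t$ and of the pair with index $i$, and $f_j(X_t,a)$ has mean zero for every fixed $a$. Hence $f_i(X_t,A_t)f_j(X_t,A_t)$ has conditional mean zero. The martingales $Y_t(i)$ and $Y_t(j)$ therefore have conditionally uncorrelated increments, and so they are uncorrelated.

Let $\bar Y_t$ be the average of the $Y_t(i)$, and define

$$O_t=\frac1n\sum_iY_t(i)\,\mathbb I\{Y_t(i)>n/k\}.$$

We have $k\sqrt N/n\le K/\sqrt N\le1/32$ and $k\ge2$. Equation (7) thus gives $\mathrm{Var}_0(\bar Y_t)\le\sqrt N/n\le1/64$ and $\mathbb E_0O_t\le k\sqrt N/n\le1/32$. By the inequalities of Chebyshev, Markov and Ville, respectively,

$$\mathbb P_0(\bar Y_t<3/4)\le\tfrac14,\qquad\mathbb P_0(O_t>1/4)\le\tfrac18,\qquad\mathbb P_0(\tau\le t)\le\tfrac14.$$

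On the event $\tau>t$, every $i$ with $Y_t(i)\le n/k$ satisfies $Y_t(i)=\Lambda_t(i)$, so $\bar\Lambda_t\ge\bar Y_t-O_t$. We conclude that $\mathbb P_0(\bar\Lambda_t\ge1/2)\ge3/8$.

By a change of measure and (6), the probability that $A_t=0$ when $\theta^\star\sim U$ is

$$\mathbb E_0\big[\bar\Lambda_tQ_t(0)\big]\ge\mathbb E_0\Big[\frac{\bar\Lambda_t}{1+\bar\Lambda_t}\Big]\ge\frac38\cdot\frac13=\frac18.$$

Each such play costs $\Delta/4$, which proves the first claim. The second follows from $32\sqrt{54}<240$. ∎

We now prove the theorem. If $\alpha\ge2$ or $MK\log N\ge T$, take $q=1/M$ and $P=U$. Then $D_\alpha(P\|Q)=\log M$, and Lemma 3 gives the result.

Otherwise, $\gamma=1-1/\alpha$, and we take

$$q=\frac{K\log N}T<\frac1M,\qquad s=(M^\gamma-1)q^\gamma\le1,\qquad P=sU+(1-s)Q.$$

Since $\|dU/dQ\|_{L^\alpha(Q)}=q^{-\gamma}$, we have $\|dP/dQ\|_{L^\alpha(Q)}\le1+sq^{-\gamma}=M^\gamma$. This says that $D_\alpha(P\|Q)\le\log M$. Lemma 3 gives $R(P;Q)\ge sT/240$, and $M\ge2$ implies $s\ge(1-2^{-\gamma})(Mq)^\gamma$. ∎

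### A.2 The proof of Theorem 6

We add a revealing action to a hard problem. Such actions are a familiar source of examples for Thompson sampling (Russo and Van Roy, 2018; Simchowitz et al., 2021).

**Lemma 4.** *Consider a problem with finitely many parameters and i.i.d. contexts. Suppose that the optimal mean loss $\ell^\star(\theta)$ does not depend on the context and lies in $[1/4,1/2]$. Suppose also that, for some prior $\mu$ and some $b\ge0$, the Bayesian regret of $\mathrm{TS}(\mu)$ is at least $b/T$ in every round. For each $\delta\in(0,1/2]$, there is a problem with one more action and twice as many parameters, together with priors satisfying*

$$\mathrm{TV}(P,Q)=\delta,\qquad H^2(P,Q)\le\min\{\delta,\,2T\delta^2\},$$

*such that*

$$R(P;Q)-R(P;P)\ge\frac b8\min\{1,\delta T\}+\frac{\delta T}{128}.$$

*Proof.* Let $\xi=\min\{1/2,\delta T/128\}$, and choose distinct numbers $c_\theta\in(\ell^\star(\theta),\ell^\star(\theta)+\xi]$. The new parameters are the pairs $(\theta,y)$ with $y\in\{0,1\}$. The old actions behave as they did under $\theta$. The new action, which we call the probe, has deterministic loss $c_\theta$ if $y=0$ and deterministic loss $0$ if $y=1$. It is therefore optimal exactly when $y=1$. Set

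$$s=\frac1{2T},\qquad s'=s+\delta,\qquad Q=\mu\otimes\mathrm{Ber}(s),\qquad P=\mu\otimes\mathrm{Ber}(s').$$

Clearly $H^2\le\mathrm{TV}=\delta$. Also, $H^2\le\chi^2/2=\delta^2/(2s(1-s))\le2T\delta^2$.

Consider Thompson sampling with prior $\mu\otimes\mathrm{Ber}(u)$, where $u\in\{s,s'\}$, and let the truth be drawn from $P$. Until the probe is played, $y$ remains $\mathrm{Ber}(u)$ and independent of $\theta$ under the posterior. In each round, the algorithm thus plays the probe with probability $u$, independently of everything else, and otherwise acts as $\mathrm{TS}(\mu)$. The first play of the probe costs at most $\xi$. It reveals either that $y=1$ or the full parameter, and no regret is incurred afterwards.

The total regret is therefore $\sum_t(1-u)^tg_t$ plus a term in $[0,\xi]$. Here $g_t$ is the Bayesian regret of $\mathrm{TS}(\mu)$ in round $t$ of the original problem, increased by $s'\,\mathbb E\ell^\star(\theta)$. It does not depend on $u$, and it is at least $b/T+s'/4$.

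Using $1-s'\le(1-s)(1-\delta)$ and $(1-s)^t\ge1/2$, we have

$$(1-s)^t-(1-s')^t\ge\tfrac12\big(1-e^{-\delta t}\big)\ge\frac t{4T}\min\{1,\delta T\}.$$

Summing over $t$ gives

$$R(P;Q)-R(P;P)\ge\frac T8\min\{1,\delta T\}\Big(\frac bT+\frac{s'}4\Big)-\xi.$$

The claim follows because $s'\min\{1,\delta T\}\ge\delta/2$. ∎

We apply the lemma with

$$\delta=\tfrac12\min\big\{\varepsilon,\ \max\{h^2,\,h/\sqrt T\}\big\}.$$

This choice ensures that $\mathrm{TV}(P,Q)\le\varepsilon$ and $H(P,Q)\le h$. It also satisfies $\delta\ge h^2/2$ and $\delta T\ge\frac12\min\{\varepsilon T,h\sqrt T\}$. In each of the three cases, it remains to find a base problem for which $b$ is at least a constant multiple of $B$.

For (a), we use the standard construction of Auer et al. (2002) with $k=K-1\ge2$ arms and $\Delta=\frac18\sqrt{k/T}$. Under parameter $i\in[k]$, arm $i$ has $\mathrm{Ber}(1/2-\Delta)$ losses and all other arms have $\mathrm{Ber}(1/2)$ losses. Let $\mu$ be uniform, and let $\mathbb P_0$ be the law of the interaction when all arms are $\mathrm{Ber}(1/2)$. Each play of arm $i$ contributes at most $4\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$, so these divergences sum to at most $4\Delta^2T$. By the inequalities of Pinsker and Jensen,

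$$\frac1k\sum_i\mathbb P_i(A_t=i)\le\frac1k+\sqrt{\frac{2\Delta^2T}k}\le\frac34.$$

The regret is thus at least $\Delta/4$ in every round, and we can take $b=\sqrt{kT}/32$.

For (b), we use the problem and prior of Lemma 3 with $K-1$ actions, $\lfloor N/2\rfloor$ parameters and $q=1/2$. The assumption $T\ge K\log N$ gives

$$\Delta=\sqrt{\frac{(K-1)\log\lfloor N/2\rfloor}{27\,T}}\le\frac12.$$

The optimal mean losses $1/2-\Delta/4$ and $1/2-\Delta/2$ therefore lie in $[1/4,1/2]$. Since the prior gives weight $1/2$ to $U$, Lemma 3 allows $b=\Delta T/64$.

For (c), we use a single action with loss $1/2$, a single parameter, and $b=0$. ∎
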